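# PARTIAL SMOOTHNESS, GENERALIZED HESSIANS, AND THE LIMITS OF AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a nondegenerate minimizer, a partly smooth convex function has the same generalized Hessian as its restriction to the active manifold. We show that this reduction does not extend to stochastic approximation. Fix deterministic step sizes decreasing to zero and deterministic averaging weights, and suppose the resulting stochastic subgradient method is asymptotically efficient on univariate quadratics. We construct a strongly convex, $C^\infty$-partly smooth function on the plane, with constant generalized Hessian, for which the method under Gaussian noise is not $\sqrt n$-consistent at almost every small tilt. For uniform averaging and steps $k^{-\gamma}$, with $1/2<\gamma<1$, we find the exact order to which the Verdier condition of earlier work can be relaxed: it is $1/(2\gamma)$. Sufficiency is proved for additive noise and for convex, $C^3$-partly smooth functions satisfying global growth bounds.

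**Key words:** partial smoothness, generalized Hessian, tilt stability, active manifold, Verdier condition, Polyak–Ruppert averaging

## 1 Introduction

Partial smoothness [8] reduces second-order questions about a nonsmooth function to classical ones on a manifold. Lewis and Zhang [10] give this principle an exact form. Near a nondegenerate critical point of a partly smooth convex function, restriction to the active manifold preserves the proximal mapping, the small subgradients, the generalized Hessian, and tilt stability. Here we ask how far the principle extends when the tilts are random and arrive one at a time.

If the tilts are averaged first and the function is then minimized, the results of [10] apply directly. The minimizer is asymptotically normal, and the inverse of the generalized Hessian determines its covariance. For smooth functions, Ruppert [13] and Polyak and Juditsky [12] obtained the same limit by taking one gradient step per sample and averaging the iterates.

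Duchi and Ruan [5] established the optimality of this covariance in nonlinear programming. Davis, Drusvyatskiy, and Jiang [3] proved both optimality and attainment by averaging for nonsmooth problems with an active manifold. Their attainment theorem uses a hypothesis absent from [10]: the tangential part of each subgradient must match the covariant gradient up to a multiple of the distance to the manifold. This is the "Verdier" or "strong (a)" condition. It is generic for semi-algebraic functions [2], and it also supports the analyses in [1, 4, 6].

Our main result shows that the hypotheses of [10] cannot suffice. Consider any stochastic subgradient method with deterministic steps decreasing to zero and deterministic averaging weights, which may be negative. If it is efficient on two particular quadratics, then it fails on some strongly convex, partly smooth function of two variables, at almost every small tilt. Along a subsequence, its error exceeds any prescribed rate that is $o(\sqrt{\alpha_n})$, where $\alpha_n$ is the step size. Yet this function has exactly the same small subgradients as $\frac12(u^2+y^2)+|y|$. On this function, the proximal version of the method fails at these tilts precisely when the noise can leave the subdifferential.

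We also prove matching positive results, for convex functions with global growth bounds and additive noise. Each $C^2$-partly smooth function of this kind, at a nondegenerate minimizer, admits *some* efficient step sequence. One sequence, of order $(\log k)/k$, serves all the semi-algebraic ones. For steps $k^{-\gamma}$ and $C^3$-partly smooth functions, the Verdier bound $O(\mathrm{dist})$ can be weakened to $o(\mathrm{dist}^{1/(2\gamma)})$, but not to $O(\mathrm{dist}^{1/(2\gamma)})$.

The positive results use the summation argument of [12], where a similar exponent relates the steps to the Taylor remainder of a smooth gradient. They also use the idea, from [2, 3], of following the projection of the iterates onto the manifold. The setting of [3] is broader than ours in other respects, since it allows nonconvexity, constraints, and state-dependent noise.

That stochastic gradient iterates keep leaving the active manifold is well known [5, 7]. Lewis and Pirani [9] give convex examples in which locally averaged gradients behave badly, but those examples are degenerate or not $C^2$-partly smooth. Our lower bound makes no claim about adaptive steps or other update rules.

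## 2 Definitions and background results

We work with finite convex functions on $\mathbb R^d$. These are automatically subdifferentially regular, prox-regular, and subdifferentially continuous. The letters $c,C$ denote positive constants whose values may change.

**Definition 2.1.** A convex function $f:\mathbb R^d\to\mathbb R$ is *$C^p$-partly smooth* at $\bar x$, relative to a $C^p$ manifold $\mathcal M$ containing $\bar x$, if

1. $f|_{\mathcal M}$ is $C^p$-smooth around $\bar x$;
2. the affine span of $\partial f(\bar x)$ is a translate of the normal space $N_{\mathcal M}(\bar x)$;
3. the restriction of $\partial f$ to $\mathcal M$ is continuous at $\bar x$.

The *generalized Hessian* is the mapping $\partial^2f(\bar x|\bar v)(w)=\{z:(z,-w)\in N_{\operatorname{gph}\partial f}(\bar x,\bar v)\}$. A minimizer $\bar x$ is *tilt stable* [11] if, for small $v$, the function $f_v=f-\langle v,\cdot\rangle$ has a unique minimizer, Lipschitz in $v$.

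**Theorem 2.2 (Smooth reduction).** *Let the convex function $f$ be $C^2$-partly smooth at $\bar x$ relative to $\mathcal M$, with $0\in\operatorname{ri}\partial f(\bar x)$. Let $T=T_{\mathcal M}(\bar x)$, and let $H:T\to T$ be the covariant Hessian. Then $\partial f$ and $\partial(f+\delta_{\mathcal M})$ have the same graph near $(\bar x,0)$, and*
$$\partial^2f(\bar x|0)(w)=\begin{cases}Hw+T^\perp& w\in T\\ \emptyset& w\notin T.\end{cases}$$
*Tilt stability, quadratic growth, and positive definiteness of $H$ are equivalent.*

*Proof.* See [10, Cor. 5.2, Thms. 5.3 and 6.3]. □

We add two global bounds, to avoid localizing the iterates.

**Assumption A.** The hypotheses of Theorem 2.2 hold, and for some $\mu>0$,
$$\Delta(x):=f(x)-f(\bar x)\ge\mu|x-\bar x|^2,\qquad |g|\le C(1+|x|)\qquad(x\in\mathbb R^d,\ g\in\partial f(x)).$$

The inverse of the generalized Hessian is then the linear map $H^\dagger=H^{-1}P_T$. By Theorem 2.2 and the implicit function theorem, it is the derivative of $v\mapsto\operatorname{argmin}f_v$ at zero.

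Throughout, the *noise* $\xi_1,\xi_2,\dots$ is independent and identically distributed, with mean zero, covariance $\Sigma$, and finite fourth moment. The minimizer of $f+\langle n^{-1}\sum_{k\le n}\xi_k,\cdot\rangle$ thus has asymptotic covariance $H^\dagger\Sigma H^\dagger$.

**Definition 2.3.** An *averaging method* consists of deterministic, positive, nonincreasing steps $\alpha_k\to0$ and deterministic real weights $w_{n,k}$ with $\sum_{k=0}^nw_{n,k}=1$. From $x_0=0$ it computes
$$x_k=x_{k-1}-\alpha_k(g_k+\xi_k),\qquad g_k\in\partial f(z_k),\qquad \hat x_n=\sum_{k=0}^nw_{n,k}x_k .$$
The method is of one of two types.

- In an *explicit* method, $z_k=x_{k-1}$, and $g_k$ is chosen measurably from the past.
- In an *implicit* method, $z_k=x_k$. Thus $x_k$ is the proximal point of $\alpha_kf$ at $x_{k-1}-\alpha_k\xi_k$.

The method is *efficient* for $f$ if $\sqrt n(\hat x_n-\bar x)$ converges in distribution to $\mathcal N(0,H^\dagger\Sigma H^\dagger)$.

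The weights are *uniform* if $\hat x_n=n^{-1}\sum_{k=1}^nx_k$. The steps are *regular* if $1/\alpha_k-1/\alpha_{k-1}\to0$, which implies $k\alpha_k\to\infty$. We put $\alpha_0=\alpha_1$.

## 3 Subgradients off the active manifold

Theorem 2.2 concerns small subgradients, all of which occur on $\mathcal M$. We now determine how much it leaves undecided about the others.

Under Assumption A, translate $\bar x$ to the origin and write $x=u+y$, with $u\in T$ and $y\in T^\perp$. Locally, $\mathcal M$ is parametrized by $\Phi(u)=u+\varphi(u)$, where $\varphi$ takes values in $T^\perp$, $\varphi(0)=0$, and $D\varphi(0)=0$. The function $h=f\circ\Phi$ satisfies $\nabla h(0)=0$ and $\nabla^2h(0)=H$. Let $\Gamma(u)=D^2\varphi(0)[u,\cdot]$, a linear map from $T$ to $T^\perp$.

**Definition 3.1.** The *tangential defect* of $g\in\partial f(x)$ is
$$E(x,g)=P_Tg+\Gamma(u)^*P_{T^\perp}g-Hu .$$
Its *modulus* is $\omega_f(t)=\sup\{|E(x,g)|:\Delta(x)\le t,\ g\in\partial f(x)\}$.

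**Proposition 3.2 (Square-root bound).** *Under Assumption A, we have $|y|\le C\Delta(x)$ for all $x$, and $\omega_f(t)=o(\sqrt t)$ as $t\downarrow0$.*

*Proof.* Let $\sigma$ be the support function of $\partial f(0)$. Write $x=\Phi(u)+\nu$ with $\nu\in T^\perp$. Convexity gives
$$\max_{g'\in\partial f(\Phi(u))}\langle g',\nu\rangle\le f(x)-h(u)\le\max_{g\in\partial f(x)}\langle g,\nu\rangle .$$
The map $\partial f$ is locally bounded and outer semicontinuous, and it is continuous at $0$ along $\mathcal M$. Hence
$$|f(\Phi(u)+\nu)-h(u)-\sigma(\nu)|\le\epsilon(r)|\nu|\qquad(|u|,|\nu|\le r),\tag{1}$$
for some positive function $\epsilon(r)\to0$.

Nondegeneracy gives $\sigma(\nu)\ge c|\nu|$. Since $h(u)\ge f(0)$, we obtain $|\nu|\le C\Delta(x)$ near zero, and therefore $|y|\le|\nu|+C|u|^2\le C\Delta(x)$. Away from zero, the same bound follows from quadratic growth.

Now let $\Delta(x)\le t$ with $t$ small, so that $|u|\le C\sqrt t$ and $|\nu|\le Ct$. Take $g\in\partial f(x)$, a unit vector $e\in T$, and $0<s\le\sqrt t$. Apply the subgradient inequality at $\Phi(u+se)+\nu$, and use (1) twice, with $\epsilon=\epsilon(C\sqrt t)$:
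$$\langle g,\Phi(u+se)-\Phi(u)\rangle\le h(u+se)-h(u)+C\epsilon t .$$
Thus $s\langle D\Phi(u)^*g-\nabla h(u),e\rangle\le Cs^2+C\epsilon t$. The choice $s=\sqrt{\epsilon t}$ shows that $|D\Phi(u)^*g-\nabla h(u)|=o(\sqrt t)$. The result follows, because $D\varphi(u)=\Gamma(u)+o(|u|)$ and $\nabla h(u)=Hu+o(|u|)$. □

Our examples all have the following form.

**Definition 3.3.** Let $\mathcal M=\mathbb R\times\{0\}$. A *valley* is a strongly convex function
$$f(u,y)=\tfrac12(u^2+y^2)+|y|+p(u,y),$$
where $p$ is $C^1$ on $\mathbb R^2$, is $C^\infty$ off $\mathcal M$, and vanishes on $\mathcal M$. We also require that $|\nabla p|\le C(1+|y|)$, and that $\nabla p(u,y)\to0$ as $y\to0$, uniformly in $u$.

A valley satisfies $\partial f(u,0)=\{u\}\times[-1,1]$, so it is $C^\infty$-partly smooth along $\mathcal M$. For each tilt in the strip
$$\mathcal S=\{v\in\mathbb R^2:|v_2|<1\},$$
the function $f_v$ satisfies Assumption A at its unique minimizer $x(v)=(v_1,0)$, with $H=1$. All valleys therefore have the same subdifferential graph over $\mathcal S$, and the same constant generalized Hessian there.

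**Example 3.4 (A Hölder defect).** Let $\frac12<\beta\le1$ and $q=\beta+\frac12$. Let $\vartheta:\mathbb R\to[0,1]$ be an even, piecewise polynomial $C^2$ function, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For small $\kappa>0$, define
$$p(u,y)=|y|^q\Big(1+\kappa\,\vartheta(y)\frac{u}{\sqrt{u^2+|y|}}\Big),\qquad p(0,0)=0.$$
We claim that this gives a valley, which we denote $f^\beta$.

Put $\psi(s)=s/\sqrt{1+s^2}$ and, for $y>0$, $G(u,y)=\vartheta(y)y^q\psi(u/\sqrt y)$. The functions $\psi$, $(1+|s|)\psi'$, and $(1+s^2)\psi''$ are bounded. Hence on $0<y\le2$ we have $|\nabla G|\le Cy^{q-1}$ and
$$|G_{uu}|\le Cy^{q-1},\qquad|G_{uy}|\le Cy^{q-3/2},\qquad|G_{yy}|\le Cy^{q-2}.$$
The Hessian form of $G$ at $(a,b)$ is therefore at most $C(a^2+y^{q-2}b^2)$ in absolute value. For small $\kappa$, the $C^1$ function $\frac14(u^2+y^2)+p$ is then convex on each half-plane, and so on $\mathbb R^2$. The other requirements follow from the gradient bound.

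For $0<|y|\le1$ we have
$$\partial_up=\kappa|y|^\beta\psi'\big(u/\sqrt{|y|}\big),\tag{2}$$
and $\partial_up\ge0$ everywhere. When $\beta$ is rational, $f^\beta$ is semi-algebraic.

**Example 3.5 (A lacunary defect).** Fix a nondecreasing $C^\infty$ function $\chi$, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Fix a $C^\infty$ function $\Theta$ that vanishes for $t\le\frac12$, is affine for $t\ge3$, and satisfies $\Theta''\ge|\chi''|+(\chi')^2$. The Hessian form of
$$\Psi(s,t)=\chi(t)\sin s+\Theta(t)$$
at $(a,b)$ is at least $-a^2-2|\chi'ab|+(\chi')^2b^2\ge-2a^2$.

Let $\delta_j=3^{-j}$ and $r_0=1$. Choose positive numbers $r_j$ with
$$r_j\le c_0\delta_j^2R_j^2,\qquad\text{where }R_j=r_{j-1}/2\quad(j\ge1),\tag{3}$$
and $c_0\le1$ is a small constant depending only on $\chi$. Put $\lambda_j=\delta_j/\sqrt{r_j}$ and $B_j=\delta_j^2\sqrt{r_j}$. Then $\lambda_j\to\infty$, and $B_j$ decreases with $B_{j+1}/B_j\to0$. Define $p=\sum_{j\ge1}p_j$, where
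$$p_j(u,y)=\delta_jr_j\Big[\Psi\big(\lambda_ju,|y|/r_j\big)-\chi\big(|y|/R_j\big)\sin\lambda_ju\Big].$$

Each $p_j$ is smooth and vanishes for $|y|\le r_j/2$. The Hessian of its first term is bounded below by $-2\delta_j^3I$. By (3), the Hessian of its second term has norm at most $2\delta_j^3$. Since $\sum4\delta_j^3<\frac12$, the resulting function $f$ is strongly convex.

The bound $|\nabla p_j|\le C\delta_j$ shows that $p$ is $C^1$, with bounded gradient tending uniformly to zero at $\mathcal M$. Near a point off $\mathcal M$, all but finitely many $p_j$ are affine. Hence $f$ is a valley. Moreover,
$$\partial_up_j=B_j\cos(\lambda_ju)\big[\chi(|y|/r_j)-\chi(|y|/R_j)\big],\tag{4}$$
which vanishes unless $r_j<|y|<r_{j-1}$.

At $(0,2r_j)$ the defect equals $B_j$, so $\omega_f(Cr_j)\ge\delta_j^2\sqrt{r_j}$. The $r_j$ may decrease arbitrarily fast. Thus no fixed rate can replace $o(\sqrt t)$ in Proposition 3.2.

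## 4 Estimates for the iterates

Call $n$ a *record time* if $k\alpha_k\le n\alpha_n$ for all $k\le n$. Put $V_n=1+\sum_{k=1}^n\alpha_k^2$.

**Lemma 4.1 (Record times).** *If $k\alpha_k\to\infty$, there are infinitely many record times, and $V_n=o(n\alpha_n)$ along them.*

*Proof.* The first claim is clear. Let $n$ be a record time, put $L=n\alpha_n$, and fix $K\ge1$. The indices $k\le KL$ contribute $o(L)$ to $V_n$, since $\alpha_k\to0$. The others contribute at most $\sum_{k>KL}L^2/k^2\le CL/K$. Now let $K\to\infty$. □

**Lemma 4.2 (Moments).** *Suppose that Assumption A holds and $k\alpha_k\to\infty$. Let $e_k=x_k-\bar x$. For both types of method, the following hold.*

1. *For all $n$, $\sum_{k=0}^n\mathbb E|e_k|^4\le CV_n$.*
2. *At record times, $n^{-1}\sum_{k=0}^n\mathbb E|e_k|\le C\sqrt{\alpha_n}$.*
3. *For regular steps, $\mathbb E|e_k|^2\le C\alpha_k$ and $\sum_{k=m}^{2m-1}\mathbb E\Delta(z_k)\le Cm\alpha_m$.*

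*Proof.* Convexity gives $\langle g_k,z_k-\bar x\rangle\ge\Delta(z_k)$. Expand $|e_k|^2$ in the explicit case, and $|e_k+\alpha_kg_k|^2=|e_{k-1}-\alpha_k\xi_k|^2$ in the implicit case. Either way,
$$|e_k|^2+2\alpha_k\Delta(z_k)\le|e_{k-1}|^2-2\alpha_k\langle\xi_k,e_{k-1}\rangle+C\alpha_k^2\big(1+|e_{k-1}|^2+|\xi_k|^2\big).\tag{5}$$
In particular, every $e_k$ has a finite fourth moment. For large $k$, quadratic growth yields
$$|e_k|^2\le(1-\mu\alpha_k)|e_{k-1}|^2-\theta_k\alpha_k\langle\xi_k,e_{k-1}\rangle+C\alpha_k^2(1+|\xi_k|^2),\tag{6}$$
with deterministic $\theta_k\in[0,2]$.

Let $m_k=\mathbb E|e_k|^4$. Square (6), take expectations, and apply Young's inequality:
$$m_k\le(1-\mu\alpha_k)^2m_{k-1}+C\alpha_k^2\mathbb E|e_{k-1}|^2+C\alpha_k^4\le(1-\mu\alpha_k)m_{k-1}+C\alpha_k^3 .$$
Iterate from $l=\lfloor k/2\rfloor$ to $k$. Since $\sum_{l<i\le k}\alpha_i\ge k\alpha_k/2\to\infty$, we obtain
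$$m_k\le\tfrac1{16}m_l+C\alpha_{l+1}^2\qquad\text{for large }k.$$
Summing this inequality proves part 1.

At a record time, with $L=n\alpha_n$, we have $\alpha_{l+1}\le L/(l+1)$ and $k+1\le2(l+1)$. Induction therefore gives $m_k\le CL^2/(k+1)^2$ for $k\le n$. Taking fourth roots and summing proves part 2.

For regular steps, $\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$. With $D_k=\mathbb E|e_k|^2$, inequality (6) gives, for large $k$,
$$D_k/\alpha_k\le(1-\mu\alpha_k/2)\,D_{k-1}/\alpha_{k-1}+C\alpha_k.$$
Hence $D_k\le C\alpha_k$. Finally, divide (5) by $\alpha_k$, take expectations, and sum by parts over $m\le k<2m$. This bounds $\sum\mathbb E\Delta(z_k)$ by $C(1+m\alpha_m)\le Cm\alpha_m$. □

**Lemma 4.3 (Summation by parts).** *If the steps are regular and $\mathbb E|Y_k|\le C\sqrt{\alpha_k}$, then*
$$\mathbb E\Big|\sum_{k=1}^n\frac{Y_k-Y_{k-1}}{\alpha_k}\Big|=o(\sqrt n).$$

*Proof.* The sum equals $Y_n/\alpha_n-Y_0/\alpha_1-\sum_{k=1}^{n-1}Y_k(\alpha_{k+1}^{-1}-\alpha_k^{-1})$. Since
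$$\sqrt{\alpha_k}\,(\alpha_{k+1}^{-1}-\alpha_k^{-1})\le C(\alpha_{k+1}^{-1/2}-\alpha_k^{-1/2}),$$
its expected norm is $O(\alpha_n^{-1/2})=o(\sqrt n)$. □

For valleys we use *planar noise* $\xi_k=(\zeta_k,\eta_k)$. By this we mean that $\zeta_k$ is standard Gaussian, and $\eta_k$ is nonconstant and independent of $\zeta_k$.

The *exit condition* holds at $v\in\mathcal S$ if either the method is explicit or $\mathbb P(|\eta_1-v_2|>1)>0$. For standard Gaussian noise it always holds.

**Lemma 4.4 (Leaving the manifold).** *Apply an averaging method with planar noise to $f_v$, where $f$ is a valley and the exit condition holds at $v$. Then for some $c>0$, the iterates $x_k=(u_k,y_k)$ satisfy*
$$\mathbb P\big(\max\{|y_{k-1}|,|y_k|\}\ge c\alpha_k\big)\ge c\qquad\text{for all large }k.$$

*Proof.* We have $y_k-y_{k-1}=-\alpha_k(s_k-v_2+\eta_k)$, where $s_k$ is the second component of a subgradient of $f$ at $z_k$. Outside the stated event, therefore, $|s_k-v_2+\eta_k|\le2c$.

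In the explicit case, $s_k$ is independent of $\eta_k$. Since $\eta_k$ is nonconstant, $\sup_t\mathbb P(|\eta_k-t|\le2c)\le1-c$ for small $c$.

In the implicit case, for large $k$ the inequality $|y_k|<c\alpha_k$ forces $|s_k|\le1+c$. Outside the event we then have $|\eta_k-v_2|\le1+3c$. For small $c$, this has probability at most $1-c$. □

## 5 Efficiency under partial smoothness

The defect modulus controls which steps are safe.

**Theorem 5.1 (Efficiency from the defect modulus).** *Suppose that Assumption A holds. Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\omega(t)\ge t$ everywhere and $\omega\ge\omega_f$ near zero. If the steps are regular and*
$$\sqrt k\,\omega(\alpha_k)\to0,$$
*then both types of method, with uniform weights, are efficient for $f$.*

*Proof.* Use the coordinates of Section 3. By Lemma 4.2 and Jensen's inequality,
$$\sum_{k=m}^{2m-1}\mathbb E\,\omega(\Delta(z_k))\le Cm\,\omega(\alpha_m)=o(\sqrt m).$$
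Summing over dyadic $m$ gives the first estimate below, and the second follows from $\alpha_k\le\omega(\alpha_k)$:
$$\sum_{k=1}^n\mathbb E\,\omega(\Delta(z_k))=o(\sqrt n),\qquad\sum_{k=1}^n\alpha_k=o(\sqrt n).\tag{7}$$

Consider the quadratic map $\Pi(x)=u+\Gamma(u)^*y$. For $g\in\partial f(x)$,
$$D\Pi(x)g=Hu+E(x,g)+\Gamma(P_Tg)^*y=HP_Tx+O\big(\omega(\Delta(x))\big).$$
Near zero, this estimate follows from Proposition 3.2. Elsewhere, every term is $O(1+|x|^2)=O(\Delta(x))$.

Since $\Pi$ is quadratic,
$$\frac{\Pi(x_{k-1})-\Pi(x_k)}{\alpha_k}=D\Pi(z_k)g_k+D\Pi(x_{k-1})\xi_k+O\big(\alpha_k(|g_k|+|\xi_k|)^2\big).$$
Sum over $k\le n$. The left side is $o(\sqrt n)$ in $L^1$, by Lemmas 4.2 and 4.3. The terms $(D\Pi(x_{k-1})-P_T)\xi_k$ are martingale differences with second moments $O(\alpha_k)$, so their sum is also $o(\sqrt n)$. Using (7), we deduce
$$H\sum_{k=1}^nP_Tz_k+\sum_{k=1}^nP_T\xi_k=o(\sqrt n)\quad\text{in }L^1.$$

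By Proposition 3.2 and (7), the normal components of the $z_k$ sum to $o(\sqrt n)$ in $L^1$. The sums of the $z_k$ and of the $x_k$ differ at most by endpoint terms. Hence
$$\sqrt n(\hat x_n-\bar x)=-H^\dagger n^{-1/2}\sum_{k=1}^n\xi_k+o_{\mathbb P}(1),$$
and the central limit theorem completes the proof. □

We will use the following observation twice. If $\omega_f(t)=o(t^\beta)$ with $0<\beta<1$, then $\omega$ can also be chosen to be $o(t^\beta)$. Indeed, for each $\epsilon>0$ there is $C_\epsilon\ge1$ with $\omega_f(t)\le\epsilon t^\beta+C_\epsilon t$ on $[0,1]$, and we may take the infimum of these bounds.

**Corollary 5.2 (No Verdier condition).** *Under Assumption A, some step sequence, depending on $f$, makes uniform averaging efficient. If $f$ is semi-algebraic, the steps $\alpha_k=\log(k+2)/(k+2)$ do so.*

*Proof.* By Proposition 3.2, we may take $\omega(t)=o(\sqrt t)$. Choose $1\le L_k\uparrow\infty$ so slowly that $L_k/k$ is nonincreasing and $L_k\sqrt k\,\omega(1/k)\to0$. The steps $\alpha_k=L_k/k$ are regular, and concavity gives $\sqrt k\,\omega(\alpha_k)\to0$.

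If $f$ is semi-algebraic, then so is $\omega_f$, because $E$ is a polynomial map. By its Puiseux expansion, a semi-algebraic function that is $o(\sqrt t)$ is $O(t^\beta)$ for some $\beta\in(\frac12,1)$. Apply Theorem 5.1 with $\omega(t)=t+Ct^\beta$. □

## 6 Failure of averaging at almost every tilt

We now show that the dependence on $f$ in Corollary 5.2 cannot be removed, whatever the weights.

**Definition 6.1.** An averaging method is *calibrated* if, under standard Gaussian noise, it is efficient for both of the univariate functions $\frac a2u^2-u$, where $a=1,2$.

Put $\tau_k=\alpha_k$ for an explicit method, and $\tau_k=\alpha_k/(1+a\alpha_k)$ for an implicit one. For any inputs $t_k$, the scalar recursion $e_k=(1-a\tau_k)e_{k-1}-\tau_kt_k$ gives
$$\sum_{k=0}^nw_{n,k}e_k=S_0^ae_0-\sum_{k=1}^nc_k^at_k,\tag{8}$$
where
$$S_k^a=\sum_{i=k}^nw_{n,i}\prod_{k<l\le i}(1-a\tau_l),\qquad c_k^a=\tau_kS_k^a.$$
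Here $a$ is a superscript, and we suppress the dependence on $n$.

**Lemma 6.2 (Consequences of calibration).** *A calibrated method satisfies $k\alpha_k\to\infty$ and, for $a=1,2$,*
$$\sqrt n\,S_0^a\to0,\qquad n\sum_{k=1}^n\Big(ac_k^a-\frac1n\Big)^2\to0.\tag{9}$$

*Proof.* From $S^a_{k-1}=w_{n,k-1}+S^a_k-ac^a_k$ we obtain
$$S_k^a=\sum_{i\ge k}w_{n,i}-\sum_{i>k}ac_i^a .\tag{10}$$
On the quadratic $\frac a2u^2-u$, the error of the method is (8), with $e_0=-1/a$ and standard Gaussian $t_k$. Convergence of Gaussian laws forces convergence of their means and variances. Thus $\sqrt nS_0^a\to0$ and $n\sum(ac_k^a)^2\to1$. By (10), $\sum ac_k^a\to1$. Expanding the square now gives (9).

It follows that $\sum_k|ac_k^a-1/n|\to0$. By (10) again, $\max_k|S_k^1-S_k^2|\to0$.

By (9), there are indices $k=k(n)\in[n/2,n]$ for which $nac_k^a\to1$ for both values of $a$. Since $\tau_k/\alpha_k\to1$, these indices satisfy
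$$S_k^1-S_k^2=\frac{1/2+o(1)}{n\alpha_k}.$$
Hence $n\alpha_{k(n)}\to\infty$. Monotonicity of the steps gives $n\alpha_{\lceil n/2\rceil}\to\infty$, as required. □

A calibrated method must therefore give nearly equal weight to all its inputs, including any bias in the subgradients. It must also take steps much longer than $1/k$, which leaves room for a bias larger than $k^{-1/2}$.

**Proposition 6.3 (Bias at a single scale).** *Let $f$ be the valley of Example 3.5. Consider a calibrated method having record times $n_j\to\infty$ such that*
$$\frac{\delta_j\alpha_{n_j}}{r_j}\to1,\qquad\frac{V_{n_j}}{n_j\alpha_{n_j}}=o(\delta_j^5R_j^4).\tag{11}$$
*There is a null set $Z\subset\mathbb R\setminus\{0\}$, depending only on $f$, with the following property. Apply the method with planar noise to $f_v$, where $v\in\mathcal S$, $v_1\notin Z$, and the exit condition holds. Then for some $c>0$,*
$$\mathbb P\big(|\hat x_{n_j}-x(v)|\ge cB_j\big)\ge c\qquad\text{for infinitely many }j.$$

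*Proof.* Write $n=n_j$, and let $\hat u_n$ be the first component of $\hat x_n$. From (11),
$$B_j^2\sim\delta_j^5\alpha_n,\qquad\lambda_j\sqrt{\alpha_n}\to0,\qquad r_j=o(\alpha_n),\qquad\frac1n\le\frac{V_n}{nR_j^4}=o(B_j^2).\tag{12}$$

The errors $u_k-v_1$ obey the scalar recursion with $a=1$ and $t_k=\zeta_k+b_k$, where $b_k=\partial_up(z_k)$. Write $c_k=c_k^1$. By (8), (9), and (12),
$$\hat u_n-v_1=-\sum_{k=1}^nc_kb_k+o_{\mathbb P}(B_j).$$
Let $\|t\|^2=n^{-1}\sum t_k^2$. By (9) and the Cauchy–Schwarz inequality, uniformly over all sequences $t$,
$$\sum c_kt_k=\frac1n\sum t_k+o(1)\|t\|,\qquad\Big|\sum c_kt_k\Big|\le C\|t\|.\tag{13}$$
These estimates are deterministic, so no independence is needed to apply them.

Let $\tilde y_k$ be the second component of $z_k$, and put $\chi_k=\chi(|\tilde y_k|/r_j)$. When $|\tilde y_k|<R_j$, the terms (4) with index below $j$ vanish, and those with index above $j$ contribute at most $B_{j+1}$. We can therefore write
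$$b_k=B_j\cos(\lambda_jv_1)\chi_k+b_k'+b_k'',$$
where
$$|b_k'|\le B_j\min\{2,\lambda_j|z_k-x(v)|\}+B_{j+1},\qquad|b_k''|\le C\,\mathbf 1\{|\tilde y_k|\ge R_j\}.$$
Lemma 4.2, Markov's inequality, and (12) give
$$\mathbb E\|b'\|^2\le CB_j^2\lambda_j\sqrt{\alpha_n}+2B_{j+1}^2=o(B_j^2),\qquad\mathbb E\|b''\|^2\le\frac{CV_n}{nR_j^4}=o(B_j^2).$$
Setting $Q_j=n^{-1}\sum\chi_k\in[0,1]$, we conclude from (13) that
$$\frac{\hat u_n-v_1}{B_j}=-\cos(\lambda_jv_1)\,Q_j+o_{\mathbb P}(1).\tag{14}$$

We have $\alpha_k\ge\alpha_n$ for $k\le n$, and $r_j=o(\alpha_n)$. Lemma 4.4 thus gives $\liminf\mathbb EQ_j>0$. Since $Q_j\le1$, it follows that $\mathbb P(Q_j\ge c)\ge c$ for some $c>0$ and all large $j$.

Let $Z$ be the set of $s$ such that $|\cos\lambda_js|<\frac12$ for all large $j$. Clearly $0\notin Z$. If $A$ is a bounded measurable set on which this inequality holds for all $j\ge J$, the Riemann–Lebesgue lemma gives
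$$\tfrac12|A|=\lim_j\int_A\cos^2(\lambda_js)\,ds\le\tfrac14|A|.$$
Hence $Z$ is null. For $v_1\notin Z$, the result follows from (14). □

We can now prove the lower bound.

**Theorem 6.4 (Failure of averaging).** *Consider a calibrated averaging method and positive numbers $\epsilon_n\to0$. There exist a valley $f$ and a null set $Z\subset\mathbb R\setminus\{0\}$, depending only on the steps and on $(\epsilon_n)$, such that the following hold when the method is applied with planar noise to $f_v$, for $v\in\mathcal S$.*

(a) *If the exit condition holds and $v_1\notin Z$, then neither of the sequences*
$$\frac{\hat x_n-x(v)}{\epsilon_n\sqrt{\alpha_n}}\qquad\text{and}\qquad\sqrt n\,\big(\hat x_n-x(v)\big)$$
*is bounded in probability.*

(b) *If the exit condition fails, then the method is efficient for $f_v$.*

*In particular, under standard Gaussian noise, no averaging method is efficient for all strongly convex, $C^\infty$-partly smooth functions satisfying Assumption A, even in dimensions one and two.*

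*Proof.* By Lemmas 6.2 and 4.1, we can choose increasing record times $n_j$ inductively, so large that $r_j:=\delta_j\alpha_{n_j}$ satisfies (3) and
$$V_{n_j}\le\delta_j^6R_j^4\,n_j\alpha_{n_j},\qquad\epsilon_{n_j}\le\delta_j^3.$$
This is possible because $R_j$ depends only on the previous choice. Let $f$ be the corresponding valley from Example 3.5. Condition (11) holds, and
$$\frac{B_j}{\epsilon_{n_j}\sqrt{\alpha_{n_j}}}\ge\delta_j^{-1/2}\to\infty,\qquad\sqrt{n_j}\,B_j\to\infty .$$
Proposition 6.3 gives (a).

In case (b), the method is implicit and $v_2-\eta_k\in[-1,1]$ almost surely. Suppose that $x_{k-1}\in\mathcal M$. The point
$$\Big(\frac{u_{k-1}+\alpha_k(v_1-\zeta_k)}{1+\alpha_k},\,0\Big)$$
satisfies the optimality condition for the proximal step, so it equals $x_k$. By induction the iterates remain on $\mathcal M$, where $\partial_up=0$. Efficiency follows from (8) and (9).

For the final claim, a method that is not calibrated fails on one of the two quadratics, and a calibrated one fails by (a). □

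For the usual steps, one function defeats all the exponents at once.

**Corollary 6.5 (One example for all power steps).** *There is a valley $f$ for which the following holds at $v=0$ and at almost every $v\in\mathcal S$. Take any $\gamma\in(\frac12,1)$ and $\alpha_1>0$. Apply either type of method to $f_v$, with steps $\alpha_1k^{-\gamma}$, uniform weights, and standard Gaussian noise. Then $n^\rho(\hat x_n-x(v))$ is unbounded in probability for every $\rho>\gamma/2$.*

*Proof.* In Example 3.5, also require $r_j\le\exp(-1/r_{j-1})$. Then $\delta_j$ and $R_j$ are both $r_j^{o(1)}$.

The method is calibrated, by Theorem 5.1 with $\omega(t)=t$. Every $n$ is a record time, and $V_n$ is bounded. Let $n_j$ be the least $n$ with $\alpha_n\le r_j/\delta_j$. Then $n_j\alpha_{n_j}=r_j^{-(1-\gamma)/\gamma+o(1)}$, so (11) holds. Since $B_j=n_j^{-\gamma/2+o(1)}$, Proposition 6.3 gives the result. □

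By Lemma 4.2, the last iterate already has error $O_{\mathbb P}(n^{-\gamma/2})$. For this function, then, averaging does not improve the exponent at all.

## 7 The Verdier condition and power steps

For $x$ near $\bar x$ and $g\in\partial f(x)$, let $\pi(x)$ be the nearest point of $\mathcal M$, and put
$$W(x,g)=\big|P_{T_{\mathcal M}(\pi(x))}\,g-\nabla_{\mathcal M}f(\pi(x))\big| .$$
For the functions considered here, the Verdier condition used in [3] reads $W=O(\operatorname{dist}(x,\mathcal M))$. We end by identifying the order that is needed.

**Theorem 7.1 (Sharp Verdier exponent).** *Fix $\gamma\in(\frac12,1)$ and let $\beta^*=1/(2\gamma)$. Consider either type of method, with steps $\alpha_k=\alpha_1k^{-\gamma}$ and uniform weights.*

(a) *Suppose that $f$ satisfies Assumption A, is $C^3$-partly smooth at $\bar x$, and has $W=o(\operatorname{dist}(x,\mathcal M)^{\beta^*})$ as $x\to\bar x$. Then the method is efficient for $f$.*

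(b) *For $\frac12<\beta\le\beta^*$, the valley $f^\beta$ has $W=O(\operatorname{dist}(x,\mathcal M)^\beta)$, but the method is not efficient for $f^\beta$ under standard Gaussian noise. If $\beta<\beta^*$, then $\sqrt n\,\hat x_n$ is unbounded in probability.*

*Proof.* (a) Use the coordinates of Section 3. Let $\Delta(x)\le t$ and $\pi(x)=\Phi(u')$. The proof of Proposition 3.2 gives $|u-u'|\le\operatorname{dist}(x,\mathcal M)\le Ct$. Since $\Phi$ and $h$ are $C^3$,
$$|E(x,g)|\le|D\Phi(u')^*g-\nabla h(u')|+C\big(|u-u'|+|u|^2\big)\le CW(x,g)+Ct.$$
Thus $\omega_f(t)=o(t^{\beta^*})$, and Theorem 5.1 applies.

(b) The bound on $W$ follows from (2). Divide the first component of the iteration by $\alpha_k$ and sum. Lemmas 4.2 and 4.3 give
$$-\sqrt n\,\hat u_n=G_n+Y_n+o_{\mathbb P}(1),$$
where $G_n=n^{-1/2}\sum_{k\le n}\zeta_k$ is standard Gaussian and $Y_n=n^{-1/2}\sum_{k\le n}\partial_up(z_k)\ge0$.

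Call $k\in[n/2,n]$ *good* if $|z_k|\le K\sqrt{\alpha_n}$ and the second component of $z_k$ has absolute value at least $c\alpha_n$. Take $c$ from Lemma 4.4, and then take $K$ large. By that lemma and the bound $\mathbb E|z_k|^2\le C\alpha_n$, the expected proportion of good indices is bounded away from zero.

At a good index, (2) gives $\partial_up(z_k)\ge c'\alpha_n^\beta$ for large $n$. Hence, for some $c''>0$ and all large $n$,
$$\mathbb P\big(Y_n\ge c''n^{1/2-\gamma\beta}\big)\ge c''.$$
If $\beta<\beta^*$, this proves unboundedness.

If $\beta=\beta^*$, choose $K'$ with $\mathbb P(|G_n|>K')\le c''/2$. Since $Y_n\ge0$ and $\mathbb E\arctan G_n=0$,
$$\mathbb E\arctan(G_n+Y_n)\ge\frac{c''}2\min_{|s|\le K'}\big(\arctan(s+c'')-\arctan s\big)>0 .$$
The right side does not depend on $n$, so $\sqrt n\,\hat u_n$ cannot have a centered Gaussian limit. □

Taking $\beta$ rational in (b) shows that every exponent $\gamma\in(\frac12,1)$ fails on some semi-algebraic valley. By Corollary 5.2, steps of order $(\log k)/k$ succeed on every semi-algebraic function satisfying Assumption A. By Theorem 6.4, they too fail once semi-algebraicity is dropped.
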